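# One-Particle Likelihood Estimation in Near-Linear Time for Rough and Multifactor Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference with an estimated likelihood needs a nonnegative unbiased estimator with small relative variance. We construct one for stochastic volatility models without leverage whose log variance is a superposition of Gaussian Ornstein–Uhlenbeck processes with roughness index $H\in(0,1/2]$. Suppose that $n$ returns are observed at a spacing between $n^{-1}$ and a fixed negative power of $n$. For every $K$, the estimator has relative variance at most $n^{-K}$ and expected cost $n(\log n)^{O(1)}$ after a data-independent setup, except on data sets of negligible probability. The model need not be correct: the true log variance need only be Hölder continuous, with i.i.d. errors that satisfy a moment condition. The estimator moves a single Gaussian particle by a polynomial map and removes the truncation bias with a return time. We also find the sharp exponential rate for the number of particles required by Gaussian importance densities. In a correctly specified model with normal errors and $H=1/2$, the smallest attainable limiting variance of lognormal log weights is $1/72$ of the quadratic variation of the log variance. If instead $H<1/2$ and the spacing is $1/n$, every Gaussian density needs at least $\exp(cn^{(1-2H)/(1+2H)})$ particles.

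## 1 Introduction

Tran, Scharth, Pitt and Kohn (2013) estimate posterior expectations and marginal likelihoods by importance sampling squared (IS$^2$), which replaces the likelihood by an unbiased estimate. They show that lognormal noise with log variance $\sigma^2$ multiplies the asymptotic variance of posterior estimates by $\exp(\sigma^2)$. Keeping $\sigma^2$ bounded usually takes a number of particles proportional to the sample size $n$, so that each likelihood estimate has quadratic cost. Yet two particles were enough in their stochastic volatility (SV) example with 5,797 observations, and the errors were skewed rather than lognormal. This raises the question of when a bounded number of particles suffices for a long time series.

Our main result is that one particle suffices for finely sampled SV models without leverage, including the rough volatility models motivated by Gatheral et al. (2018). The log variance may be any superposition of Ornstein–Uhlenbeck (OU) processes with roughness index $H\in(0,1/2]$. When $H<1/2$ it has no finite-dimensional Markov state. Our estimator is exactly unbiased for every data set. If the sampling interval shrinks polynomially and the data have Hölder volatility and suitable i.i.d. errors, then with high probability its relative variance is below any prescribed power of $n$ and its expected cost is linear up to logarithms (Theorem 3). IS$^2$ then reproduces importance sampling with the true likelihood (Corollary 1). The result allows misspecification, as model choice requires.

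Our second result shows that Gaussian importance densities cannot achieve this. These include the densities of Shephard and Pitt (1997) and Durbin and Koopman (1997), and the Gaussian form of efficient importance sampling (Richard and Zhang, 2007). Under a nondegeneracy condition, one computable number $\sigma_*^2$ governs the best Gaussian density. When it diverges, $\exp\{(1/2+o(1))\sigma_*^2\}$ particles are necessary and sufficient (Theorem 2). Over a fixed time span, $\sigma_*^2$ has a positive finite limit for $H=1/2$ and grows polynomially for $H<1/2$ (Theorem 4). In the first case an antithetic pair has a skewed limit law, which offers an explanation of the findings of Tran et al.

Our work relates to several earlier approaches. Koopman et al. (2009) test whether the weights of Gaussian samplers have a finite variance, a property that can fail in SV models. McCausland (2012), Scharth and Kohn (2016) and Chan (2026) construct more accurate samplers for Markov state space models. Shun and McCullagh (1995) derive formal expansions of high-dimensional Laplace integrals. Goodman et al. (2016) show in fixed dimension that symmetrization cancels the cubic term of a log weight. Chatterjee and Diaconis (2018) relate the required sample size to the Kullback–Leibler divergence.

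The closest work is Katsevich and Katsevich (2026), who approximate a concentrating density to any order by a polynomial image of a Gaussian. Polynomial and perturbative maps also appear in El Moselhy and Marzouk (2012) and Lüscher (2010), and we take this idea from these papers. The theory of Katsevich and Katsevich needs the dimension to be small relative to the large parameter, whereas we have one latent variable per observation. We add three things. First, we control the map through the row sums of the posterior covariance, which removes the restriction on dimension. Second, we evaluate the map and its Jacobian determinant in near-linear time. Third, we obtain exact unbiasedness together with a vanishing variance by using the return time formula of Kac (1947). Douc et al. (2022) use that formula to design Markov chain samplers.

## 2 Latent Gaussian models

We write $a_n\prec b_n$, or $a_n=\tilde O(b_n)$, if $|a_n|\le(\log n)^cb_n$ for some $c$ and all large $n$. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or the largest absolute row sum of a matrix, and $\|\cdot\|$ is the spectral norm.

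Costs are counted in real arithmetic. Evaluating an elementary function, evaluating a derivative of an observation log density, and drawing from a univariate log-concave density each count as one operation. Non-normal draws of the last kind are needed only with probability at most $n^{-3}$.

Fix the parameter $\theta$. Let $x\sim N(\mu,\Sigma)$ in $\mathbb R^n$, put $Q=\Sigma^{-1}$, and let
$$p(y|x)=\exp\Big\{-\sum_{i=1}^n\ell_i(x_i)\Big\},$$
where each $\ell_i$ is smooth and convex. The likelihood is $Z=\int p(y|x)p(x)\,dx$. Write
$$\Phi(x)=\tfrac12(x-\mu)'Q(x-\mu)+\sum_i\ell_i(x_i).$$
Given a centre $\bar x$ and a positive definite matrix $C$, define
$$D=\mathrm{diag}\{\ell_i''(\bar x_i)\},\qquad b=\nabla\Phi(\bar x),\qquad \Gamma=Q+D-C^{-1},$$
$$\varepsilon=\max_iC_{ii},\qquad h=\sqrt\varepsilon\log n,\qquad B_r=[-rh,rh]^n .$$
The Laplace approximation is the case $b=0$, $\Gamma=0$. Let $\gamma$ be the $N(0,C)$ density. The posterior of $\delta=x-\bar x$ is $\pi\propto\gamma e^{-V}$, where
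$$V(\delta)=\sum_iv_i(\delta_i)+b'\delta+\tfrac12\delta'\Gamma\delta \tag{1}$$
and $v_i(s)$ is $\ell_i(\bar x_i+s)$ minus its second-order Taylor polynomial.

**Assumption 1** (order $k\ge0$). For some $c_0>0$, as $n\to\infty$:

1. The eigenvalues of $\Sigma$ lie in $[n^{-1/c_0},n^{1/c_0}]$.
2. $n^{-1/c_0}\le\varepsilon\le n^{-c_0}$ and $\|C\|_\infty\prec1$.
3. $\max_i\sup_{|s|\le1}|\ell_i^{(j)}(\bar x_i+s)|\prec1$ for $3\le j\le k+4$.
4. $\|b\|_\infty+\|\Gamma\|_\infty\le\varepsilon^{k+2}$.

The main condition is the second. It says that each latent variable is well determined by the data and that the posterior covariances are summable. Section 4 verifies the assumption for SV models.

## 3 The one-particle estimator

### 3.1 Constructing the importance density

We transform a draw from $\gamma$ by the map $T(\delta)=\delta-C\nabla u(\delta)$, where $u=u_1+\dots+u_k$ is a polynomial. Put
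$$P_j(\delta)=\sum_i\frac{\ell_i^{(j+2)}(\bar x_i)}{(j+2)!}\delta_i^{j+2},\qquad P^\lambda=\sum_{j=1}^k\lambda^jP_j,\qquad u^\lambda=\sum_{j=1}^k\lambda^ju_j,$$
$$\Psi^\lambda=P^\lambda(\delta-C\nabla u^\lambda)-\delta'\nabla u^\lambda+\tfrac12(\nabla u^\lambda)'C\nabla u^\lambda-\log\det(I-C\nabla^2u^\lambda). \tag{2}$$
Up to a constant and a small remainder, $\Psi^1$ is the negative log importance weight. The coefficient of $\lambda^j$ in (2) is
$$F_j-\{\delta'\nabla u_j-\mathrm{tr}(C\nabla^2u_j)\}, \tag{3}$$
where the polynomial $F_j$ involves only $u_1,\dots,u_{j-1}$. We choose $u_j$, without a constant term, so that (3) is constant. This can be done from the highest degree downwards, because the operator in braces multiplies a monomial of degree $d$ by $d$ and adds terms of degree $d-2$. For example, with $t_i=\ell_i'''(\bar x_i)$,
$$u_1(\delta)=\sum_it_i\big(\delta_i^3/18+C_{ii}\delta_i/3\big).$$

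A safeguard makes $T$ injective on $B_2$ for every data set. Each coefficient of $u$ is a sum of products of numerical constants, derivatives of the $\ell_i$ and entries of $C$. Let $\bar u$ be obtained by replacing every factor by its absolute value, and let $|C|$ be the entrywise absolute value of $C$. We set $u=0$ unless
$$\big\||C|\,\nabla\bar u(2h\mathbf 1)\big\|_\infty\le h/(k+1). \tag{4}$$

### 3.2 Removing the truncation bias

The polynomial approximation is reliable only inside a box. We recover the mass outside the box from the excursions of a Markov chain. Put $a=1/(2\,\mathrm{tr}\,Q)$. From $x$, draw
$$s\sim N\big(x-aQ(x-\mu),\;a(I-aQ)\big),$$
and then draw the new $x_i$ independently from the densities proportional to $\exp\{-(x_i-s_i)^2/(2a)-\ell_i(x_i)\}$. Completing the square shows that this is a two-block Gibbs sampler whose $x$-marginal is the posterior. It is a standard auxiliary variable scheme.

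**Algorithm 1.**

1. Draw $\delta\sim N(0,C)$. If $\delta\notin B_2$ or $T(\delta)\notin B_1$, return $\widehat Z=0$.
2. With $x=\bar x+T(\delta)$, compute
$$w(\delta)=p(y|x)\,p(x)\det\{I-C\nabla^2u(\delta)\}/\gamma(\delta).$$
3. With probability $1-n^{-3}$, return $\widehat Z=w(\delta)$. Otherwise run the chain from $x$ until the first time $\tau\ge1$ at which it lies in $\bar x+B_1$, and return $\widehat Z=w(\delta)\{1+n^3(\tau-1)\}$.

The following theorem gives the properties of the estimator. All proofs are in the Appendix.

**Theorem 1.**

(i) For every data set, centre $\bar x$ and positive definite $C$, we have $\widehat Z\ge0$ and $\mathbb E\widehat Z=Z$.

(ii) If Assumption 1 holds and $n\varepsilon^{k+2}\le n^{-c}$ for some $c>0$, then
$$\mathbb V(\widehat Z/Z)\prec n\varepsilon^{k+2}.$$

(iii) Suppose in addition that $C=(\tilde\Sigma^{-1}+D)^{-1}$, where $\tilde\Sigma$ is the covariance of a sum of $m$ independent stationary AR(1) processes with coefficients in $(0,1)$. Then the expected cost is $O(nm^{c_k})$ plus one evaluation of $p(x)$, where $c_k$ depends only on $k$.

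### 3.3 The effect of using a Gaussian importance density

For the Laplace approximation, define
$$\zeta_i=\tfrac12t_iC_{ii},\qquad \sigma_*^2=\tfrac16\sum_{i,j}t_it_jC_{ij}^3,\qquad \sigma_L^2=\sigma_*^2+\zeta'C\zeta .$$
For an importance density $q$, the likelihood estimate divided by $Z$ is an average of the normalized weights $\pi/q$.

**Theorem 2.** Suppose that Assumption 1 holds with $k=0$, $b=0$ and $\Gamma=0$, and that $n\varepsilon^2\prec1+\sigma_*^2$. Let $(q,\sigma^2)$ be either $(N(0,C),\sigma_L^2)$ or $(N(-C\zeta,C),\sigma_*^2)$. Fix $c\in(0,1/2)$.

(i) If $\sigma^2\to s^2<\infty$, then $\log(\pi/q)$ converges in distribution under $q$ to $N(-s^2/2,s^2)$. The average weight of an antithetic pair converges in distribution to $e^{-s^2/2}\cosh(sG)$, where $G\sim N(0,1)$.

(ii) If $\sigma^2\to\infty$ and $\log N\ge(1/2+c)\sigma^2$, the average of $N$ independent weights converges to 1 in $L^1$.

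(iii) Let $q_1$ be any sequence of Gaussian densities. If $\sigma_*^2\to\infty$ and $\log N\le(1/2-c)\sigma_*^2$, the average weight of $N$ draws from $q_1$, however dependent, converges to 0 in probability. If instead $\log(\pi/q_1)$ converges under $q_1$ to $N(-s^2/2,s^2)$, then $s^2\ge\limsup\sigma_*^2$.

Part (i) establishes, for a single draw in dimension $n$, the lognormal law assumed by Tran et al. The second moment of the limit is $\exp(s^2)$ for one draw and $\cosh(s^2)$ for an antithetic pair.

## 4 Application to stochastic volatility

### 4.1 Model and data

The fitted model is $y_i=\exp(x_i/2)\epsilon_i$ with $x_i=\mu+X(i\Delta)$. The errors $\epsilon_i$ are i.i.d., symmetric and independent of $X$, and $\log\epsilon_i^2$ has density $e^{-\rho}$ with $\rho$ smooth and convex. Normal and Student $t$ errors both qualify. With $z_i=\log y_i^2$, we have $\ell_i(s)=\rho(z_i-s)+\log|y_i|$.

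**Assumption 2** (model). The process $X$ is centred and Gaussian with covariance $r(t)=\int e^{-\kappa|t|}\nu(d\kappa)$, where $\nu$ is a finite measure on $(0,\infty)$. For some $\eta>0$ and $H\in(0,1/2]$, its spectral density satisfies
$$f_X(\lambda)=\int\frac{2\kappa}{\kappa^2+\lambda^2}\,\nu(d\kappa)\sim\eta^2\lambda^{-1-2H},\qquad\lambda\to\infty .$$
The spacing satisfies $n^{-1}\le\Delta\le n^{-c}$ for some $c>0$.

Finite sums of OU processes have $H=1/2$. The powered exponential covariance $\exp(-|t|^{2H})$ and the Cauchy covariance $(1+|t|^{2H})^{-\beta}$ give rough examples, and the latter allows long memory. We put
$$L=\Delta^{-2H/(1+2H)},$$
which is the order of the number of observations that are informative about each $x_i$.

**Assumption 3** (data). We have $z_i=x_i^*+e_i$, where:

1. The $e_i$ are i.i.d., with $\mathbb E\rho'(e_1)=0$ and $J=\mathbb E\rho''(e_1)>0$.
2. For each $j\ge1$, $\sup_{|s|\le2}|\rho^{(j)}(e_1+s)|$ has a finite exponential moment of some positive order.
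3. For some $H_0\in(0,1/2]$, outside an event of negligible probability, $|x_i^*|\prec1$ and $|x_i^*-x_j^*|\prec(|i-j|\Delta)^{H_0}$ uniformly in $i,j$.

The condition $\mathbb E\rho'(e_1)=0$ fixes the split of a constant between $x^*$ and $e$. The path $x^*$ may depend on the errors, so the data may show leverage although the fitted model does not. Assumption 3 holds for a correctly specified model with normal or Student $t$ errors. For a fitted Student $t$ density its second condition is automatic, because all derivatives of $\rho$ are bounded.

### 4.2 Estimating the likelihood and the marginal likelihood

We approximate $\nu$ by a measure with $O(\log^2n)$ atoms, and obtain $\bar x$ and $C$ from a fixed number of Newton steps in the resulting multifactor model. The weight in Algorithm 1 uses the exact prior, so this approximation causes no bias. The atoms and the values $r(i\Delta)$ do not depend on the data, and we treat them as given.

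**Theorem 3.** Suppose that Assumptions 2 and 3 hold, and fix $K>0$. For a large enough fixed order $k$, Algorithm 1 is nonnegative and unbiased for the exact likelihood. Outside a set of data of negligible probability,
$$\mathbb V\{\widehat Z/p(y|\theta)\mid y\}\le n^{-K},$$
and the expected cost, including that of computing $\bar x$ and $C$, is $\tilde O(n)$.

**Remark 1.** The proof gives a relative variance of $\tilde O(nL^{-k-2})$ whenever this is polynomially small. For $\Delta=1/n$ it vanishes if $H>1/(2k+2)$. The map based on $u_1$ alone therefore covers $H>1/4$, and gives a relative variance of $\tilde O(n^{-1/2})$ at $H=1/2$.

Now draw $\theta_1,\dots,\theta_M$ from a proposal $g_{\rm IS}$, which may depend on $y$. Let $\widehat p_{\rm IS}(y)$ be the importance sampling estimate of the marginal likelihood based on the true likelihoods. Let $\widehat p_{{\rm IS}^2}(y)$ use independent runs of Algorithm 1 in their place.

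**Corollary 1.** Suppose that Assumptions 2 and 3 hold uniformly in $\theta$, with $H$ bounded away from zero. Suppose also that $M\le n^c$ and $g_{\rm IS}(\theta)\le n^cp(\theta)$ for some $c$. For $k$ as in Theorem 3, outside an event of negligible probability,
$$\mathbb E\Big[\Big(\frac{\widehat p_{{\rm IS}^2}(y)}{\widehat p_{\rm IS}(y)}-1\Big)^2\,\Big|\,y,\theta_1,\dots,\theta_M\Big]\le n^{-K},$$
and the expected cost of the likelihood estimates is $\tilde O(Mn)$.

### 4.3 The number of particles for Gaussian samplers

Put $J_3=\mathbb E\rho'''(e_1)$ and
$$g(t)=\frac1{2\pi}\int_{\mathbb R}\frac{\cos(ut)}{J+|u|^{1+2H}/\eta^2}\,du .$$

**Theorem 4.** Suppose that Assumptions 2 and 3 hold and $J_3\ne0$. Then the conclusions of Theorem 2 hold in probability over the data, with
$$\sigma_*^2\sim\frac{J_3^2}{6}\Big(\int g^3\Big)\frac n{L^2},\qquad \sigma_L^2-\sigma_*^2\sim\frac{J_3^2\,g(0)^2}{4J}\,\frac n{L^2}.$$
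In particular, if $H=1/2$ and $\mathrm{QV}=\eta^2n\Delta$ is the quadratic variation of $X$ over the sample, then
$$\sigma_*^2\sim\Big(\frac{J_3}J\Big)^2\frac{\mathrm{QV}}{72},\qquad\sigma_L^2\sim\Big(\frac{J_3}J\Big)^2\frac{11\,\mathrm{QV}}{144}. \tag{5}$$
If $H<1/2$ and $\Delta=1/n$, then $\sigma_*^2$ has exact order $n^{(1-2H)/(1+2H)}$.

Under correct specification, $J_3/J=1$ for normal errors, and $J_3/J=(d-1)/(d+5)$ for Student $t$ errors with $d$ degrees of freedom.

**Remark 2.** The example of Tran et al. involves leverage and resampling, so the following comparison is only informal. Their posterior means give $d\approx13.7$ and $\mathrm{QV}\approx46.7$, counting only the volatility innovations not explained by returns. Then (5) gives $\sigma_*^2\approx0.30$ and $\cosh(\sigma_*^2)-1\approx0.045$. This suggests variances of $0.009$ and $0.0045$ for five and ten antithetic pairs. They report $0.009$ and $0.005$.

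## 5 Conclusions

For finely sampled SV models without leverage whose log variance is a superposition of OU processes, unbiased likelihood estimation need not be much more expensive than reading the data. This remains true for every $H\in(0,1/2]$, although Gaussian importance sampling breaks down below $H=1/2$.

The results are asymptotic and we have not implemented the estimator. The power of $\log n$ in the cost grows with $K$ and $1/H$, so only low orders are likely to be practical. The theory does not cover a fixed sampling interval or leverage in the fitted model.

## Appendix: Proofs

We repeatedly use the following facts (Bakry et al., 2014, Chapters 4 and 5). If a density $e^{-U}$ satisfies $\nabla^2U\succeq A^{-1}$, then the Poincaré inequality $\mathbb Vf\le\mathbb E(\nabla f'A\nabla f)$ holds. If also $\nabla f'A\nabla f\le\alpha^2$ almost everywhere, then
$$\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\alpha^2/2}\quad\text{for all real }s. \tag{6}$$

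### A.1 The one-particle estimator

Let $\psi$ be a smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define $\tilde V$ by replacing $v_i$ in (1) with $\tilde v_i(s)=\psi(s/h)v_i(s)$, and let $\tilde\pi\propto\gamma e^{-\tilde V}$. Under Assumption 1, $\sup|\tilde v_i'|\prec h^2$ and $\sup|\tilde v_i''|\prec h$.

**Lemma 1.** Under Assumption 1, $\pi(B_1^c)$ and $\int|\pi-\tilde\pi|$ are negligible.

*Proof.* Since $\|C\|\le\|C\|_\infty\prec1$, the negative log density of $\tilde\pi$ has Hessian at least $C^{-1}/2$ for large $n$. Integration by parts shows that its mean is $m=-C\,\mathbb E_{\tilde\pi}\nabla\tilde V$. Thus $\|m\|_\infty\prec h^2+\varepsilon^2\|m\|_\infty$, so $\|m\|_\infty\prec h^2$. Applying (6) to each coordinate gives $\tilde\pi(B_{1/2}^c)\le2n\exp(-c\log^2n)$.

Let $f$ equal 1 on $B_{1/2}$ and 0 outside $B_1$, and be linear in $\|\delta\|_\infty$ in between. Because the $\ell_i$ are convex, $\pi$ satisfies the Poincaré inequality with $A=\Sigma$. Hence
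$$\pi(B_{1/2})\,\pi(B_1^c)\le\mathbb V_\pi f\le4\|\Sigma\|h^{-2}\,\pi(B_1\setminus B_{1/2}).$$
The densities $\pi$ and $\tilde\pi$ are proportional on $B_1$, so $\pi(B_1\setminus B_{1/2})/\pi(B_{1/2})$ is negligible. Both claims follow. ∎

**Lemma 2.** Under Assumption 1, (4) holds for large $n$. Uniformly on $B_2$,
$$\|T(\delta)-\delta\|_\infty\prec h^2,\qquad\|\nabla\log w(\delta)\|_\infty\prec h^{k+2}.$$

*Proof.* A *diagram* is a connected multigraph, with loops allowed, in which each vertex $v$ has an order $j_v\ge1$ and $j_v+2$ half-edges. Half-edges that are not paired into edges are called legs, and $d_v$ is the number of legs at $v$. The diagram has order $j=\sum_vj_v$ and value
$$U(\delta)=\sum_{(i_v)}\ \prod_v\ell_{i_v}^{(j_v+2)}(\bar x_{i_v})\,\delta_{i_v}^{d_v}\prod_{\text{edges }vv'}C_{i_vi_{v'}}, \tag{7}$$
where each $i_v$ ranges over $1,\dots,n$.

Differentiation removes a leg, and contracting two derivatives with $C$ joins two legs into an edge. Expand the first term of (2) by Taylor's formula and the last by $-\log\det(I-X)=\sum_s\mathrm{tr}(X^s)/s$. Every resulting term is connected. By induction, $F_j$ and $u_j$ are linear combinations of diagrams of order $j$, with coefficients independent of $n$ and of the data.

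Consider a diagram with $p$ vertices, $e$ edges and $d$ legs. Then $2e+d=j+2p$, and connectedness gives $d\le j+2$. Fix the index of one vertex and choose a spanning tree. Each of the $e-p+1$ other edges is bounded by $\varepsilon\le h^2$, and on $B_2$ each leg is bounded by $2h$. Summing over the remaining indices from the leaves inwards contributes $\|C\|_\infty^{p-1}$. The sum of absolute values is therefore $\tilde O(h^{2(e-p+1)+d})=\tilde O(h^{j+2})$. Removing $s$ legs gives
$$\max_{i_1}\sum_{i_2,\dots,i_s}|\partial_{i_1}\cdots\partial_{i_s}u_j|\prec h^{j+2-s}\quad\text{on }B_2,\qquad s=1,2,3. \tag{8}$$
The same bounds hold for the terms of $\bar u$. This proves (4) and the bound on $T$.

Let $R=1/\{h(\log n)^c\}$ with $c$ large, so that $R\to\infty$. For complex $|\lambda|\le R$, (8) gives $\|C\nabla u^\lambda\|_\infty\le h$ and $\|C\|_\infty\|\nabla^2u^\lambda\|_\infty\le1/2$. It also shows that the sums in (8) for $u^\lambda$ are $\tilde O(h^{2-s})$. The gradient of the first three terms of (2) is
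$$(I-\nabla^2u^\lambda C)\,\nabla P^\lambda(\delta-C\nabla u^\lambda)-\nabla u^\lambda-\nabla^2u^\lambda\,\delta+\nabla^2u^\lambda\,C\nabla u^\lambda,$$
whose entries are $\tilde O(h)$. The $i$th derivative of the last term is
$$\mathrm{tr}\{(I-C\nabla^2u^\lambda)^{-1}C\,\partial_i\nabla^2u^\lambda\}.$$
The entries of $(I-C\nabla^2u^\lambda)^{-1}C$ are at most $2\varepsilon$ in modulus, so this is $\tilde O(\varepsilon/h)=\tilde O(h)$ as well.

Thus $\partial_i\Psi^\lambda$ is analytic and $\tilde O(h)$ on $|\lambda|\le R$. By the choice of the $u_j$, it has a zero of order at least $k+1$ at $\lambda=0$. The Schwarz lemma gives $|\partial_i\Psi^1|\prec hR^{-k-1}\prec h^{k+2}$. Finally,
$$-\log w=\text{constant}+\Psi^1+(V-P^1)\circ T,$$
and $\|\nabla(V-P^1)\|_\infty\prec h^{k+2}$ on $B_3$ by parts 3 and 4 of Assumption 1. ∎

**Lemma 3.** The transition operator $\mathcal P$ of the chain in Section 3.2 is self-adjoint and positive semidefinite on $L^2(\pi)$, with spectral gap at least $g_0=a/\|\Sigma\|$. For the stationary chain, written in terms of $\delta$, and for $t\ge1$,
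$$\Pr(\delta^{(0)}\in B_1,\ \tau>t)\le\pi(B_1^c)\{1-g_0\pi(B_1)\}^{t-1}. \tag{9}$$

*Proof.* The first two properties hold for the marginal chain of every two-block Gibbs sampler. Let $f$ be 1-Lipschitz. The gradient of $\mathbb E\{f(x)|s\}$ is $\mathrm{Cov}(f,x|s)/a$. It has norm at most 1, by the Cauchy–Schwarz inequality and the Poincaré inequality with $A=aI$. Since $\|I-aQ\|=1-g_0$, the function $\mathcal Pf$ is $(1-g_0)$-Lipschitz. Hence $\mathbb V_\pi(\mathcal P^tf)\le\|\Sigma\|(1-g_0)^{2t}$. The gap follows from the spectral theorem, because Lipschitz functions are dense.

If $f$ vanishes on $B_1$, then
$$\langle f,\mathcal Pf\rangle\le(1-g_0)\pi(f^2)+g_0\pi(f)^2\le\{1-g_0\pi(B_1)\}\pi(f^2).$$
This bounds the norm of $\mathcal P$ restricted to $B_1^c$. The event in (9) requires $\delta^{(1)},\dots,\delta^{(t)}\in B_1^c$, which proves (9). ∎

*Proof of Theorem 1.* (i) The entries of $\nabla\bar u$ have nonnegative coefficients and degree at most $k+1$. Hence (4) implies $\|C\nabla u\|_\infty\le h$ and $\|C\nabla^2u\|_\infty\le1/2$ on $B_2$. These bounds are trivial if $u=0$. For $\delta^*\in B_1$, the map $\delta\mapsto\delta^*+C\nabla u(\delta)$ is then a contraction of $B_2$ into itself. So $T$ is a bijection from $\mathcal G=\{\delta\in B_2:T(\delta)\in B_1\}$ onto $B_1$, with positive Jacobian. Changing variables gives
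$$\mathbb E\widehat Z=Z\int_{B_1}\mathbb E_\delta(\tau)\,\pi(\delta)\,d\delta .$$
Kac's formula states that this integral equals 1 for a stationary ergodic chain and any set of positive probability. The chain is ergodic by Lemma 3.

(ii) Let $w_0(\delta)$ be $w$ evaluated at the Euclidean projection of $\delta$ onto $B_2$, and let $m_0=\mathbb E_\gamma w_0$. By Lemma 2, (6) applies to $\log w_0$ with $\alpha^2\prec n\varepsilon^{k+2}$. Therefore
$$\mathbb V(w_0/m_0)\le e^{2\alpha^2}-1\prec n\varepsilon^{k+2},$$
and each fixed positive or negative moment of $w_0/m_0$ is bounded.

For large $n$ we have $\mathcal G\supset B_{1/2}$, so $\gamma(\mathcal G^c)$ is negligible. Hence $w_01_{\mathcal G^c}/m_0$ is negligible in $L^2$. Since $\mathbb E(w1_{\mathcal G})=Z\pi(B_1)$, Lemma 1 shows that $m_0/Z-1$ is negligible.

It remains to treat step 3. As $1/g_0$ is polynomially bounded, (9) shows that
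$$\mathbb E\{w1_{\mathcal G}(\tau-1)^4\}/Z=\int_{B_1}\mathbb E_\delta(\tau-1)^4\,\pi(\delta)\,d\delta$$
is negligible. By the Cauchy–Schwarz inequality,
$$\mathbb E(\widehat Z-w1_{\mathcal G})^2=n^3\,\mathbb E\{w^21_{\mathcal G}(\tau-1)^2\}\le n^3(\mathbb Ew_0^3)^{1/2}\big[\mathbb E\{w1_{\mathcal G}(\tau-1)^4\}\big]^{1/2},$$
which is negligible relative to $Z^2$. Thus $(\widehat Z-w_0)/Z$ is negligible in $L^2$, and (ii) follows.

(iii) The same argument with the moment $\mathbb Ew_0^{-1}$ gives $\mathbb E(1_{\mathcal G}\tau)=O(1)$. The chain costs $O(n^3)$ to set up and $O(n^2)$ per step. Step 3 therefore has expected cost $O(1)$.

Under $\gamma$ we can write $\delta_t=\mathbf 1'\alpha_t$, where $(\alpha_t)$ is a Gaussian Markov chain in $\mathbb R^m$. Kalman recursions give its transition matrices $A_t$, its covariances $S_t$, a draw of $\delta$ and the value $\gamma(\delta)$ in $O(nm^3)$ operations. For $i\le j$,
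$$C_{ij}=\mathbf 1'A_j\cdots A_{i+1}S_i\mathbf 1. \tag{10}$$

We evaluate (7) by a scan over time. The state after time $t$ records the set of vertices with index at most $t$, together with a label in $\{1,\dots,m\}$ for each edge having exactly one end in that set. At time $t$ we apply $A_t$ to every such edge, choose the vertices that receive index $t$, and multiply by their vertex factors. An edge is opened with $S_t\mathbf 1$ and closed with $\mathbf 1'$, and an edge with both ends at $t$ contributes $C_{tt}$. By (10) this reproduces (7). Taking direct sums over diagrams gives
$$u(\delta)=l_0'M_1(\delta_1)\cdots M_n(\delta_n)r_{n+1},$$
with fixed vectors $l_0,r_{n+1}$ and matrices of size $O(m^{c})$ whose entries are polynomials of bounded degree.

Two passes compute all the vectors $l_t'=l_0'M_1\cdots M_t$ and $r_t=M_t\cdots M_nr_{n+1}$. Writing dots for derivatives, we have $\partial_tu=l_{t-1}'\dot M_tr_{t+1}$, $\partial_t^2u=l_{t-1}'\ddot M_tr_{t+1}$ and
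$$\partial_s\partial_tu=l_{s-1}'\dot M_s\,M_{s+1}\cdots M_{t-1}\,\dot M_tr_{t+1},\qquad s<t. \tag{11}$$
By (10) and (11), multiplying a vector by $C$ or by $\nabla^2u$ takes one forward and one backward linear recursion. This gives $T(\delta)$. It also gives the test (4), since $|C|=C$ by Lemma 5(a) below.

For the determinant, write the system $(I-C\nabla^2u)v=f$ with $\nabla^2u\,v$ and the states of the four recursions as additional unknowns. Ordered by time, the enlarged matrix is block tridiagonal with blocks of size $O(m^c)$. The additional unknowns are determined one after another from $v$, so their block is unit triangular in a suitable ordering. Its Schur complement is $I-C\nabla^2u$. The two determinants therefore agree, and banded elimination with pivoting costs $O(nm^{3c})$. ∎

### A.2 Gaussian importance densities

The next lemma uses the integration by parts behind the second-order Poincaré inequality of Chatterjee (2009). In this subsection $G$ is a standard normal vector.

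**Lemma 4.** Let $F$ be smooth, with $\mathbb EF(G)=0$, $|\nabla F|\le\alpha_1$ and $\|\nabla^2F\|\le\alpha_2$. Put $\Lambda(\beta)=\log\mathbb Ee^{-\beta F(G)}$. If $|\beta|\alpha_2\le1/2$, then
$$|\Lambda(\beta)-\tfrac12\beta^2\,\mathbb VF|\le|\beta|^3\alpha_1^2\alpha_2 .$$

*Proof.* The function $U(v)=\int_0^\infty\mathbb EF(e^{-t}v+\sqrt{1-e^{-2t}}\,G)\,dt$ solves $v'\nabla U-\mathrm{tr}\nabla^2U=F$. It satisfies $|\nabla U|\le\alpha_1$ and $\|\nabla^2U\|\le\alpha_2/2$. Put $S=\nabla F'\nabla U$, so that $|\nabla S|\le3\alpha_1\alpha_2/2$.

Let $\mathbb E_\beta$ refer to the normal law tilted by $e^{-\beta F}$. Integration by parts gives $\Lambda'(\beta)=\beta\,\mathbb E_\beta S$ and $\mathbb E_0S=\mathbb VF$. The tilted law satisfies the Poincaré inequality with $A=2I$, so
$$\Big|\frac d{d\beta}\mathbb E_\beta S\Big|=|\mathrm{Cov}_\beta(S,F)|\le3\alpha_1^2\alpha_2 .$$
Integrating twice proves the lemma. ∎

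*Proof of Theorem 2.* By Lemma 1, replacing $\pi$ with $\tilde\pi$ changes every normalized weight, and every average of such weights, by a negligible amount in $L^1$. We therefore work with $\tilde\pi$.

Let $m$ be the mean of $q$, and write $\delta=m+\delta_0$ with $\delta_0=C^{1/2}G$. Then $\tilde\pi/q=\exp\{-F(G)-\Lambda(1)\}$. Here $F$ is the centred version of $\tilde V(\delta)$ in the first case, and of $\tilde V(\delta)-\zeta'\delta$ in the second. Lemma 4 applies with $\alpha_1^2\prec n\varepsilon^2$ and $\alpha_2\prec\sqrt\varepsilon$.

Let $F_0=P_1(\delta_0)$ in the first case. In the second, let
$$F_0=P_1(\delta_0)-\zeta'\delta_0=\tfrac16\sum_it_i(\delta_{0i}^3-3C_{ii}\delta_{0i}).$$
In both cases $F_0$ is odd, and Wick's formula gives $\mathbb VF_0=\sigma^2\prec n\varepsilon^2$.

The function $\tilde v_i'(s)-t_is^2/2$ is $\tilde O(|s|^3)$ for $|s|\le h$ and $\tilde O(s^2)$ elsewhere. The shift by $m$ changes $\nabla\tilde V$ by $\tilde O(h|m|)$ in Euclidean norm, and $|m|^2\prec n\varepsilon^2$. The Poincaré inequality therefore gives
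$$r_0^2:=\mathbb V(F-F_0)\prec n\varepsilon^3 .$$
It follows that, for each fixed $\beta$,
$$\Lambda(\beta)=\tfrac12\beta^2\sigma^2+\tilde O(n\varepsilon^{5/2}),\qquad\log\mathbb E_q(\tilde\pi/q)^\beta=\tfrac12\beta(\beta-1)\sigma^2+\tilde O(n\varepsilon^{5/2}). \tag{12}$$
By hypothesis, the error terms are $o(1+\sigma_*^2)$.

(i) The normal limit follows from the convergence of moment generating functions in (12). Also $r_0\to0$, so the log weights at $\pm G$ are $-s^2/2\mp F_0+o_P(1)$. This gives the antithetic limit.

(ii) For $\beta\in[1,2]$ and independent centred variables $Y_i$, von Bahr and Esseen (1965) show that $\mathbb E|\sum Y_i|^\beta\le2\sum\mathbb E|Y_i|^\beta$. Take $\beta=1+c$. By (12), the $\beta$th absolute moment of the error of the average is at most a constant times
$$\exp\{-c\log N+\tfrac12c(1+c)\sigma^2+o(\sigma^2)\},$$
which tends to zero.

(iii) Use the coordinates $G$ of the second case, and let $\phi$ be the standard normal density. We claim that, for fixed $\beta\in(0,1)$ and uniformly over Gaussian $q_1$,
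$$\log\int\tilde\pi^\beta q_1^{1-\beta}\le-\tfrac12\beta(1-\beta)\sigma_*^2+\tilde O(n\varepsilon^{5/2}). \tag{13}$$
Write $\phi^\beta q_1^{1-\beta}=e^{-\varrho}q_2$, where $q_2=N(m_2,A^2)$ and $A$ is positive definite with $\|A\|\le\beta^{-1/2}$. Put $d^2=|m_2|^2+\|A-I\|_F^2$, using the Frobenius norm. Since $v^2-1-2\log v\ge(v-1)^2$ for $v>0$,
$$\varrho=\beta\,\mathrm{KL}(q_2\|\phi)+(1-\beta)\,\mathrm{KL}(q_2\|q_1)\ge\beta d^2/2 .$$

Let $F_A(G)=F(m_2+AG)$. Because $F_0$ is orthogonal to all quadratic polynomials, Bessel's inequality gives $|\mathbb E\nabla F|^2+\frac12\|\mathbb E\nabla^2F\|_F^2\le r_0^2$. Taylor's formula and integration by parts then give
$$|\mathbb EF_A|\le\sqrt2\,r_0d+\alpha_2d^2/2 .$$
The gradient of $F_A-F$ is
$$A\{\nabla F(m_2+AG)-\nabla F(G)\}+(A-I)(\nabla F-\mathbb E\nabla F)+(A-I)\mathbb E\nabla F .$$
The three terms have $L^2$ norms at most $\beta^{-1/2}\alpha_2d$, $\alpha_2d$ and $\beta^{-1/2}r_0$. The second bound uses the Poincaré inequality in each coordinate. Hence $(\mathbb VF_A)^{1/2}\le(\mathbb VF)^{1/2}+O(r_0+\alpha_2d)$.

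The left side of (13) equals $-\beta\Lambda(1)-\varrho+\log\mathbb Ee^{-\beta F_A}$. Apply Lemma 4 to $F_A-\mathbb EF_A$ and use $\alpha_2\to0$. This bounds the left side by
$$-\tfrac12\beta(1-\beta)\sigma_*^2-\beta d^2/4+O\{(r_0+\alpha_1\alpha_2)d\}+\tilde O(n\varepsilon^{5/2}).$$
The two terms in $d$ have maximum $\tilde O(n\varepsilon^3)$, which proves (13).

By subadditivity, the $\beta$th moment of an average of $N$ weights is at most $N^{1-\beta}\int\tilde\pi^\beta q_1^{1-\beta}$. For $\beta=1-c$ this tends to zero, which proves the first claim. For the second, the square roots of the weights are uniformly integrable, so their means converge to $e^{-s^2/8}$. Now compare with (13) at $\beta=1/2$. ∎

### A.3 Stochastic volatility

Put $C^0=(Q+JI)^{-1}$.

**Lemma 5.** Suppose that Assumption 2 holds.

(a) The off-diagonal entries of $Q$ are nonpositive and $Q\mathbf 1\ge0$. Hence $(Q+D)^{-1}$ has nonnegative entries for every nonnegative diagonal $D$, and $\|C^0\|_\infty\le1/J$. This part holds for every nonzero finite $\nu$.

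(b) The eigenvalues of $\Sigma$ lie in $[c\Delta^{2H},nr(0)]$ for some $c>0$, and $\max_iC^0_{ii}=O(1/L)$.

(c) If $x^*$ satisfies the bounds in Assumption 3, then $\|C^0Q(x^*-\mu)\|_\infty\prec L^{-H_0}$.

(d) The function $g$ is nonnegative, with $\int g=1/J$, and
$$\sum_{i,j}(C^0_{ij})^3\sim\frac n{L^2}\int g^3,\qquad\sum_{i,j}C^0_{ii}C^0_{ij}C^0_{jj}\sim\frac n{L^2}\frac{g(0)^2}J .$$

*Proof.* (a) With $\varphi=e^{-\kappa\Delta}$ and $s=1-\cos\omega$, the sampled process has spectral density
$$f(\omega)=\int\frac{1-\varphi^2}{(1-\varphi)^2+2\varphi s}\,\nu(d\kappa).$$
This is a Stieltjes function of $s$. The reciprocal of a nonzero Stieltjes function has the form
$$a_0+a_1s+\int\frac s{s+v}\,\chi(dv)$$
with $a_0,a_1\ge0$ and a positive measure $\chi$ (Schilling et al., 2012, Theorems 6.2 and 7.3). Apart from the zeroth, the Fourier coefficients of $s$ and of $s/(s+v)=1-v/(1+v-\cos\omega)$ are nonpositive. Thus $-1/f$ is the symbol of the generator of a symmetric continuous-time random walk on $\mathbb Z$, killed at rate $a_0$. Its Green function is $r((i-j)\Delta)$.

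The restriction $\Sigma$ is the Green function of this walk watched only while it is in $\{1,\dots,n\}$. So $-Q$ is a sub-Markov generator, and (a) follows.

(b) We have $f(\omega)=\Delta^{-1}\sum_jf_X((\omega+2\pi j)/\Delta)$. Since $f_X$ is decreasing on $(0,\infty)$, we get $f\ge\Delta^{-1}f_X(\pi/\Delta)\ge c\Delta^{2H}$. This gives the lower bound on the eigenvalues, and the trace gives the upper bound.

Because $f_X$ is also integrable, $f_X(\lambda)=O(|\lambda|^{-1-2H})$ for all $\lambda\ne0$. It follows that $r(0)-r(t)=O(|t|^{2H})$. Now $C^0_{ii}$ is the smallest mean squared error for estimating $x_i$ from $x$ plus Gaussian white noise of variance $1/J$. Averaging $\lceil L\rceil$ adjacent observations achieves $O\{1/L+(L\Delta)^{2H}\}=O(1/L)$.

(c) Put $k_{ij}=JC^0_{ij}\ge0$, so that $\sum_jk_{ij}\le1$. The diagonal of the identity $(I-JC^0)\Sigma=C^0$ reads
$$\Big(1-\sum_jk_{ij}\Big)r(0)+\sum_jk_{ij}\{r(0)-r((i-j)\Delta)\}=C^0_{ii}.$$
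By concavity, $r(0)-r(t)\ge c\min(1,|t|)$. Hence $1-\sum_jk_{ij}$ and $\sum_jk_{ij}\min(1,|i-j|\Delta)$ are both $O(1/L)$. The $i$th entry of $C^0Q(x^*-\mu)$ is
$$\Big(1-\sum_jk_{ij}\Big)(x_i^*-\mu)+\sum_jk_{ij}(x_i^*-x_j^*),$$
and Jensen's inequality gives (c).

(d) Let $c_{i-j}\ge0$ be the Green function of the walk killed everywhere at the additional rate $J$. Its symbol is $1/(J+1/f)$, and $\sum_jc_j\le1/J$. The sum in (b) shows that $f(u/L)\to\eta^2|u|^{-1-2H}$, and that $f(u/L)=O(|u|^{-1-2H})$ for $|u|\le\pi L$. By dominated convergence, the functions $g_n(t)=Lc_{\lfloor Lt\rfloor}$ are uniformly bounded and converge pointwise to $g$.

Hence $g\ge0$. It is integrable by Fatou's lemma, and Fourier inversion gives $\int g=1/J$. Scheffé's lemma gives $g_n\to g$ in $L^1$, and therefore in $L^3$. Put $p_i=\sum_{l\notin\{1,\dots,n\}}c_{i-l}$. Since $L=o(n)$, we have $\sum_ip_i=o(n)$.

Let $\mathcal R$ be the Green function of the walk killed at the additional rate $J$ only on $\{1,\dots,n\}$. Its restriction to that set is $C^0$. The resolvent identity and $\mathcal R_{lj}\le\mathcal R_{jj}$ give
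$$0\le C^0_{ij}-c_{i-j}=J\sum_{l\notin\{1,\dots,n\}}c_{i-l}\mathcal R_{lj}=O(p_i/L).$$
Comparing row sums gives $\sum_{i,j}(C^0_{ij}-c_{i-j})=o(n)$. Replacing $C^0_{ij}$ by $c_{i-j}$ therefore changes both sums in (d) by $o(n/L^2)$. The convergence of $g_n$ completes the proof. ∎

Let $\tilde Q$ be either $Q$ or the precision matrix of a finite superposition of OU processes with $\|\tilde Q-Q\|_\infty\le1/n$. Let $\tilde\Phi$ be $\Phi$ with $\tilde Q$ in place of $Q$, and put $C(x)=\{\nabla^2\tilde\Phi(x)\}^{-1}$.

To start Newton's method, split the sample into consecutive blocks with lengths between $\lceil L\rceil$ and $2\lceil L\rceil$. On each block let $x^{(0)}$ be the root of $\sum_i\rho'(z_i-s)=0$, located to within $1/n$ by bisection on $[-n,n]$.

**Lemma 6.** Under Assumptions 2 and 3, the following holds outside an event of negligible probability. The Newton iterates for $\tilde\Phi$ converge to its minimizer. For each $K$, a fixed number of steps gives $\|\nabla\tilde\Phi\|_\infty\le n^{-K}$. At every iterate $x$, and at the minimizer,
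$$\|x-x^*\|_\infty\prec L^{-H_0},\qquad\|C(x)\|_\infty\le4/J,\qquad\|(C^0)^{-1/2}C(x)(C^0)^{-1/2}-I\|\prec L^{-H_0}. \tag{14}$$

*Proof.* Put $\xi_i=\rho''(e_i)-J$. By Lemma 5, $\sum_j(C^0_{ij})^2=O(1/L)$. The scalar and matrix Bernstein inequalities for subexponential summands (Tropp, 2012, Theorem 6.2) show that, outside an event of negligible probability, the quantities
$$\|C^0\rho'(e)\|_\infty,\qquad\|C^0\xi\|_\infty,\qquad\|(C^0)^{1/2}\mathrm{diag}(\xi)(C^0)^{1/2}\|$$
are $\tilde O(L^{-1/2})$. For the last, the summands are $\xi_i$ times rank-one matrices of norm $C^0_{ii}$ that add up to $C^0$, so the variance parameter is $O(1/L)$. The block averages of $\rho'(e_i)$ and $\xi_i$ are likewise $\tilde O(L^{-1/2})$. The envelopes in Assumption 3 are $\tilde O(1)$ for all $i$, up to any fixed order.

Suppose that $\|x-x^*\|_\infty\le L^{-H_0/2}$. Then $C(x)^{-1}=Q+JI+\mathrm{diag}(\xi)+E$, where $\|E\|_\infty\prec\|x-x^*\|_\infty+1/n$. The vector $v=\mathbf 1-C^0\xi$ satisfies, entrywise,
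$$C(x)^{-1}v=Q\mathbf 1+J\mathbf 1-\mathrm{diag}(\xi)C^0\xi+Ev\ge\tfrac12J\mathbf 1 .$$
Since $C(x)$ has nonnegative entries, $C(x)\mathbf 1\le2v/J$. This gives the second bound in (14). The third follows from the matrix Bernstein bound once the first is known.

As $L\Delta\le1/L$, the path $x^*$ varies by $\tilde O(L^{-H_0})$ on each block. At $s=x_i^*+d$ with $|d|\le1$, the block average of $\rho'(z_j-s)$ is therefore $-Jd+\tilde O(L^{-H_0}+d^2)$. It is monotone in $d$, so $\|x^{(0)}-x^*\|_\infty\prec L^{-H_0}$.

By Lemma 5(c), $\|C^0\nabla\tilde\Phi(x^*)\|_\infty\prec L^{-H_0}$. The identity
$$C(x)=[I-C(x)\{\mathrm{diag}(\xi)+E\}]\,C^0$$
gives the same bound with $C(x^{(0)})$ in place of $C^0$. Taylor's formula gives
$$\nabla\tilde\Phi(x^{(0)})=\nabla\tilde\Phi(x^*)+C(x^{(0)})^{-1}(x^{(0)}-x^*)+\tilde O(L^{-2H_0})$$
entrywise. The first Newton step thus has norm $\tilde O(L^{-H_0})$.

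After a step $d$, the new gradient has norm at most $(\log n)^c\|d\|_\infty^2$, and the next step is at most $4/J$ times as large. By induction, the iterates stay within $\tilde O(L^{-H_0})$ of $x^*$ and converge quadratically. ∎

*Proof of Theorem 3.* We approximate $\nu$ by Gaussian quadrature on geometric intervals, as Bayer and Breneis (2023) do for the fractional kernel. Fix a large $K_1$. Move the mass of $\nu$ outside $[n^{-K_1-1},n^2]$ to the nearer endpoint. This changes each $r(i\Delta)$, $0\le i\le n$, by $O(n^{-K_1})$.

Cover the interval by $O(\log n)$ dyadic intervals. On each, replace the measure by its Gaussian quadrature rule with $O(\log n)$ nodes, keeping it unchanged if it has fewer support points. The weights are positive. The function $\kappa\mapsto e^{-\kappa t}$ is analytic and bounded by 1 in the right half-plane. Polynomials therefore approximate it on a dyadic interval at a geometric rate, uniformly in $t\ge0$ and in the interval.

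We obtain a superposition of $m=O(\log^2n)$ factors whose covariance $\tilde\Sigma$ is within $O(n^{-K_1})$ of $\Sigma$ entrywise. By Lemma 5(b), $\|\tilde\Sigma^{-1}-Q\|_\infty$ is below any prescribed power of $n$ once $K_1$ is large enough.

Take $\tilde Q=\tilde\Sigma^{-1}$, let $\bar x$ be the Newton iterate after a large fixed number of steps, and let $C=C(\bar x)$. Then
$$\Gamma=Q-\tilde Q,\qquad b=\nabla\tilde\Phi(\bar x)+\Gamma(\bar x-\mu).$$
By (14), $\varepsilon$ is of the same order as $\max_iC^0_{ii}$, which is $O(1/L)$ and at least $(\|Q\|+J)^{-1}$. Lemmas 5 and 6 now give all four parts of Assumption 1. Choose $k$ so that $nL^{-k-2}\le n^{-K-1}$. Theorem 1 gives unbiasedness and the variance bound.

The starting point costs $O(n\log n)$, and each Newton step costs $O(nm^3)$ by (10). The matrix $\Sigma$ is positive definite and Toeplitz. The algorithm of Ammar and Gragg (1988) solves a system in $\Sigma$ and gives its Schur parameters, and hence its determinant, in $O(n\log^2n)$ operations. This evaluates $p(x)$, and Theorem 1(iii) completes the proof. ∎

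*Proof of Corollary 1.* Let $\mathcal E_\theta$ be the exceptional set of data in Theorem 3. By Fubini's theorem, the probability that $y\in\mathcal E_{\theta_j}$ for some $j$ is at most $Mn^c\sup_\theta\Pr(\mathcal E_\theta)$, which is negligible. Otherwise, $\widehat p_{{\rm IS}^2}(y)/\widehat p_{\rm IS}(y)-1$ is a convex combination of centred variables, each with conditional variance at most $n^{-K}$. ∎

*Proof of Theorem 4.* Lemma 6 with $\tilde Q=Q$ verifies Assumption 1 at the mode. By (14), $|C_{ij}-C^0_{ij}|\prec L^{-1-H_0}$. Also,
$$t_i=-J_3-\xi_i^{(3)}+\tilde O(L^{-H_0}),$$
where the $\xi_i^{(3)}=\rho'''(e_i)-J_3$ are i.i.d. and centred.

Both $C$ and $C^0$ have entries $O(1/L)$ and bounded row sums. Replacing $C$ by $C^0$ and dropping the remainder in $t_i$ therefore changes $\sigma_*^2$ by $\tilde O(nL^{-2-H_0})$. The same is true of $\zeta'C\zeta$, by the last bound in (14).

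What remains in each case is a positive semidefinite quadratic form in $J_3\mathbf 1+\xi^{(3)}$. Its value at $\xi^{(3)}$ has expectation $O\{\sum_i(C^0_{ii})^3\}=O(n/L^3)$. By the Cauchy–Schwarz inequality, $\xi^{(3)}$ can be dropped with error $o_P(n/L^2)$. Lemma 5(d) gives the two asymptotic formulas.

Since $J_3\ne0$, we have $n\varepsilon^2=O_P(\sigma_*^2)$. Every subsequence therefore has a further subsequence along which Theorem 2 applies almost surely. For $H=1/2$ we have $n/L^2=n\Delta$ and
$$g(t)=\frac{\eta}{2\sqrt J}\,e^{-\eta\sqrt J|t|},\qquad\int g^3=\frac{\eta^2}{12J^2},\qquad\frac{g(0)^2}{4J}=\frac{\eta^2}{16J^2}.$$
As $1/72+1/16=11/144$, this proves (5). For $\Delta=1/n$ we have $n/L^2=n^{(1-2H)/(1+2H)}$. ∎
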